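# Near-Optimal Freshness Crawl Under Hard Politeness Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine keeps its index fresh by revisiting pages, and hosts limit how often it may do so. Kolobov, Peres, Lubetzky, and Horvitz compute the best Poisson crawl policy for $n$ pages on $m$ hosts in time $O(n\log n+mn)$, provided that the limits need to hold only on average. We strengthen both the constraints and the benchmark of their theorem. Our algorithm, PoliteDyadicCrawl, obeys limits of the form "at most $c$ requests in any window of length $g$" at all times, and attains a $1-\varepsilon$ fraction of the best freshness of *any* schedule that obeys them. It applies when pages change at known Poisson rates and the constrained page sets form a hierarchy of depth at most $D$. It takes $f(\varepsilon,D)\,n\log n$ arithmetic operations, where $f$ is triply exponential. On the original input, with host limits made hard and the crawler's budget left as an average, we obtain a policy that is also strictly fresher than the Poisson optimum. Unless P = NP, there is no fully polynomial approximation scheme even for $D=2$, and no approximation scheme if the constrained sets may cross.

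**Keywords:** Web crawling; politeness constraint; periodic scheduling; approximation scheme

## 1 INTRODUCTION

The copy of a page in a search engine's index goes stale as soon as the page changes, so a crawler must keep returning to pages it has already seen. Two parties restrict these visits. The crawler has finite capacity, and each host imposes *politeness constraints* on the traffic it will accept.

Kolobov et al. [16] optimize freshness under both restrictions. Their main result (Theorem 3.2 there) finds the optimal policy in time $O(n\log n+mn)$ under two simplifications: each page is crawled by a Poisson process, and the constraints bound only expected rates. The running time is no longer an obstacle, since results on resource allocation [9, 18] reduce it to $O(n)$. The simplifications remain. A Poisson policy eventually violates every timeout or quota of every host it visits, and a polite schedule can be over 29% fresher than the best Poisson policy. Kolobov et al. note the timeout problem and suggest derandomizing their rates, but give no optimality guarantee for the resulting schedule.

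This paper removes both simplifications at the price of a factor $1-\varepsilon$. Its contributions are:

- We present PoliteDyadicCrawl, a deterministic approximation scheme for any hierarchy of timeouts, sliding-window quotas, and average budgets. For fixed $\varepsilon$ and fixed depth it runs in time $O(n\log n)$, and it competes with all feasible policies, including adaptive ones (Theorem 3.3). We know of no earlier approximation scheme even for a crawler and one level of hosts, each with a timeout.
- For the input of [16], we obtain a policy that meets all the original constraints, keeps requests to each host evenly limited at all times, and strictly exceeds the Poisson optimum (Corollary 5.1).
- We give a simple rounding rule that loses at most a factor $\sqrt5$ at any depth (Proposition 3.8).
- We show that, unless P = NP, the dependence on $1/\varepsilon$ cannot be polynomial and the hierarchy assumption cannot be dropped (Propositions 5.2 and 5.3).

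The constant in our running time is enormous, so the main result is theoretical.

## 2 BACKGROUND AND ASSUMPTIONS

### 2.1 Web Crawl

Let $W$ be a set of $n\ge2$ pages. Page $i$ has importance $\mu_i>0$ and changes according to an independent Poisson process of known rate $\Delta_i>0$. All copies are fresh at time 0.

**Definition 2.1.** A *schedule* $X$ assigns each page $i$ a locally finite set $X_i\subset[0,\infty)$ of request times. Let $\mathrm{age}_i(t)$ be the time since the last request to $i$, or $t$ if there was none. The *value* of $X$ is its time-averaged expected freshness,
$$F(X)=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i\in W}\mu_i e^{-\Delta_i\,\mathrm{age}_i(t)}\,dt .$$

A gap of length $\tau$ between successive requests to $i$ contributes
$$H_i(\tau)=\mu_i\,(1-e^{-\Delta_i\tau})/\Delta_i$$
to the integral. This function is increasing and concave. The value of a periodic schedule is the sum of these contributions over one period, divided by the period.

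### 2.2 Constraints on Crawl Rate

**Definition 2.2.** A *constraint* consists of a page set $S$, a rate $R\in(0,\infty)$, and a burst size $c\in\{1,2,\dots\}\cup\{\infty\}$.

- If $c<\infty$, the constraint is *hard*: every half-open interval of length $g=c/R$ contains at most $c$ requests to $S$.
- If $c=\infty$, it is an *average budget*: $[0,T)$ contains at most $RT+o(T)$ requests to $S$.

The case $c=1$ is a timeout between successive requests. A daily quota has $g$ equal to one day. The constraints of [16] have $c=\infty$.

### 2.3 Freshness Crawl Optimization

The problem solved in [16] is the following.

**Problem 1** (Poisson policy under average budgets).

**Input:** $\vec\mu,\vec\Delta$; a crawler budget $R$; a partition of $W$ into hosts $S_h$ with budgets $R_h\le\infty$.

**Output:** Rates $\vec\rho\ge0$ maximizing $\sum_i\mu_i\rho_i/(\rho_i+\Delta_i)$ subject to $\sum_i\rho_i\le R$ and $\sum_{i\in S_h}\rho_i\le R_h$ for all $h$.

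Write $F_{\rm Pois}$ for its optimum. For convex $\phi$ and $a_i>0$, the sum $\sum_i a_i\phi(\rho_i/a_i+b_i)$ can be minimized in time $O(n)$ under a fixed total and bounds on the parts of a partition ([18, Corollary 5 of the arXiv version], building on [9]). Problem 1 is the case $a_i=\sqrt{\mu_i\Delta_i}$, $b_i=\Delta_i/a_i$, $\phi(y)=1/y$, with total $\min(R,\sum_hR_h)$. It is therefore already solvable in linear time.

## 3 NEAR-OPTIMAL CRAWL UNDER HARD POLITENESS CONSTRAINTS

We state the problem, describe the algorithm, and then prove its guarantee.

### 3.1 The Formal Model

The constraints are arranged in a rooted tree whose leaves are the pages. Let

- $S_v$ be the set of pages at or below node $v$, and call a request to one of them a request *under* $v$;
- $(S_v,R_v,c_v)$ be the constraint of internal node $v$, with window $g_v=c_v/R_v$;
- $d(v)$ be the depth of $v$, the root having depth 0;
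- $r_i$ be the smallest $R_v$ above page $i$, and $r_v=\max_{i\in S_v}r_i$.

The root represents the crawler. Several constraints on the same set form a chain of nodes.

**Problem 2** (Arbitrary schedule under hierarchical constraints).

**Input:** $\vec\mu,\vec\Delta$, and a constraint tree in which every page has depth at most $D$.

**Output:** A schedule $X$ that is *feasible*, meaning that it obeys every constraint, and maximizes $F(X)$.

Let OPT be the supremum of $F$ over feasible schedules. It also bounds every almost surely feasible randomized policy that learns about changes only through its own requests. Indeed, given the history of such a policy, page $i$ is fresh with probability $e^{-\Delta_i\mathrm{age}_i(t)}$, and Fatou's lemma applies.

Arithmetic, comparisons, exponentials, and rounding to a power of two have unit cost. Powers of two may have negative exponents.

### 3.2 The Approach

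Constraints at different levels interact through the exact timing of requests, so rates alone do not determine feasibility. We instead give each node a short periodic pattern on its own time scale. A child either shares its parent's scale and takes specific cells of the parent's pattern, or is so much slower that only its rate matters.

Fix a power of two $M$. At *scale* $\sigma$, *cell* $k$ is the interval $[k\sigma,(k+1)\sigma)$.

**Definition 3.1.** A *pattern* is a pair $(\sigma,A)$, where $\sigma$ is a power of two and $\emptyset\ne A\subseteq\{0,\dots,M-1\}$. Its *load* is $z=|A|/\sigma$. List $A+M\mathbb Z$ as $\dots<k_0<k_1<\cdots$. The pattern is *safe* for an internal node $v$ if one of the following holds:

- **(S1)** $z/M\le R_v(1-|A|/c_v)$, where $|A|/\infty=0$;
- **(S2)** $c_v\le M$ and $(k_{l+c_v}-k_l-1)\sigma\ge g_v$ for all $l$.

Its *worth* for page $i$ is
$$\frac1{M\sigma}\sum_{l=1}^{|A|}H_i\big((k_{l+1}-k_l-1)\sigma\big).$$

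A *realization* of the pattern is a set $\bigcup_{a\in A}(t(a)+M\sigma\mathbb Z)$, where $t(a)$ lies in cell $a+s$ for a common integer *shift* $s$.

Every realization of a safe pattern obeys $v$'s constraint. Under (S1), its rate is $z/M$, and a window of length $g_v$ holds at most $g_vz/M+|A|\le c_v$ of its points. Under (S2), any $c_v+1$ successive points span at least $g_v$. Likewise, crawling page $i$ along any realization yields at least the pattern's worth.

**Definition 3.2.** A *$\beta$-plan* of length $M$ assigns patterns $(\sigma_v,A_v)$, with loads $z_v$, to a set of *kept* nodes that is closed under taking parents. Each kept internal node $v$ must satisfy:

- **(P1)** Its pattern is safe.
- **(P2)** Each kept child $u$ is either *aligned* ($\sigma_u=\sigma_v$ and $A_u\subseteq A_v$) or *slow* ($z_u\le 1/(M^3\sigma_v)$). The sets $A_u$ of the aligned children are disjoint.
- **(P3)** The loads of the kept children sum to at most $(1-\beta)z_v$.

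The *worth* of the plan is the total worth of its pages. The plan is *bounded* if $1/(Mn)\le\sigma_vr_v\le n$ for every kept node $v$.

> **Algorithm 1: PoliteDyadicCrawl**
>
> **Input:** an instance of Problem 2 and $\varepsilon\in(0,1)$.
>
> 1. $Q\leftarrow$ the least power of two that is at least $16D/\varepsilon$; $\ \alpha\leftarrow1/(4Q)$; $\ B_0\leftarrow Q$.
> 2. For $j=0,\dots,Q-1$:
>    - $M_j\leftarrow B_j^{16D}$ and $B_{j+1}\leftarrow M_j^4$.
>    - Compute an $\alpha$-plan of length $M_j$ by Lemma 3.5.
> 3. Convert the plan of largest worth into a schedule by Lemma 3.6, and return it.

### 3.3 Correctness

Our main result is:

**Theorem 3.3.** *Algorithm 1 returns a feasible schedule for Problem 2 of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon,D)\,n\log n$, where*
$$f(\varepsilon,D)=\exp\exp\exp\big(O(D\log(2D)/\varepsilon)\big).$$
*Each crawled page receives a period that is a power of two and a list of offsets whose length is bounded in terms of $\varepsilon$ and $D$.*

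The theorem rests on three lemmas, which use the parameters of Algorithm 1. Note that $Q\ge32$.

**Lemma 3.4.** *For some $j<Q$ there is a bounded $2\alpha$-plan of length $M_j$ with worth at least $(1-\varepsilon)\mathrm{OPT}$.*

**Lemma 3.5.** *For $M=M_j$, an $\alpha$-plan whose worth is at least that of every bounded $2\alpha$-plan of length $M$ can be computed in time $2^{O(M)}n\log n$.*

**Lemma 3.6.** *For $M=M_j$, any $\alpha$-plan of length $M$ can be converted in time $M^{O(1)}n\log n$ into a feasible schedule that crawls each kept page along a realization of its pattern.*

Together they give feasibility and the bound on the value. The time bound follows from $M_j\le Q^{(64D)^Q}$. It remains to prove the lemmas, and we begin with a convenient benchmark.

**Lemma 3.7.** *For every $\eta\in(0,1)$, some feasible periodic schedule has value at least $(1-\eta)\mathrm{OPT}$ and requests each page $i$ at rate at least $\eta r_i/(2n)$.*

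*Proof.* Take a feasible $X$ with $F(X)/(1+\eta)>(1-\eta)\mathrm{OPT}$, and let $T\to\infty$ along a sequence attaining the limit superior. Build a period from $n+1$ phases. The first copies $X$ on $[0,T)$. Then each page $i$ gets a phase of length $\eta T/n$, in which it alone is requested, at spacing $1/r_i$.

Follow every phase by a fixed idle time longer than all finite windows. All hard constraints then hold. There are at most $R_v(1+\eta)T+o(T)$ requests under $v$, so a further idle time $o(T)$ restores the average budgets.

The period is $(1+\eta)T+o(T)$. In the first phase, ages agree with those of $X$ after each page's first request, and the time before that request contributes $O(1)$. Both claims thus hold for large $T$. ∎

*Proof of Lemma 3.4.* Take the schedule of Lemma 3.7 with $\eta=1/Q$, extended periodically to all of $\mathbb R$. Call it the benchmark. Let $T$ be its period and $x_v$ its rate of requests under $v$. Feasibility gives $x_v\le R_v$ at internal nodes. Hence, for every node,
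$$r_v/(2Qn)\le x_v\le nr_v. \tag{1}$$

**Step 1: separate the scales.** Associate at most $2D$ numbers with each page: the burst sizes of its ancestors, and the ratios $x_v/x_u$ over the parent–child edges $(v,u)$ on its path to the root. The $Q$ bands $(B_j,B_{j+1}]$ are disjoint. So for some $j$, the pages with a number in band $j$ carry at most a $2D/Q$ fraction of the benchmark's value. Keep all other pages and their ancestors. The rates $x_v$ continue to refer to the full benchmark.

Put $B=B_j$, $C=B^D$, and $M=M_j=C^{16}$, so that $Q\le B\le C$. Each burst size and edge ratio in the kept tree is either at most $B$ or greater than $M^4$. Cut the edges whose ratio exceeds $M^4$, and call the resulting components *clusters*.

Fix a cluster $K$, and let $x$ be the rate of its top node. Every $v\in K$ has $x/C\le x_v\le x$. Nodes with disjoint page sets have rates summing to at most $x$. Thus $K$ contains at most $C$ pages and at most $(D+1)C\le C^2-2$ nodes.

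Give all nodes of $K$ the scale $\sigma$, the power of two with $1/(4Q)<\sigma x\le1/(2Q)$. Then
$$1/(4C^2)<\sigma x_v\le1/(2Q)\qquad(v\in K). \tag{2}$$
By (1) and (2), the plan will be bounded. Let $F_K$ be the benchmark value of the pages that are nodes of $K$.

**Step 2: spread the requests.** List the benchmark's requests under the top node of $K$ in time order, breaking ties the same way in every period. This includes requests to discarded pages and to pages of other clusters, which serve as placeholders. Replace each distance $\delta$ between consecutive requests by $\sigma(\lceil\delta/\sigma\rceil+1)$.

The result is a periodic sequence of cells, each blank or holding one request. Its period $T'$ satisfies $T\le T'\le(1+2\sigma x)T\le(1+1/Q)T$. Two requests originally at distance $\delta$ now occupy cells $k<k'$ with
$$(k'-k-1)\sigma\ge\delta. \tag{3}$$

Say that a cell has age $a$ for page $i$ if it comes $a$ cells after the latest request to $i$. It then *earns* $e_i(a)=H_i(a\sigma)-H_i((a-1)\sigma)$, with $e_i(0)=0$. These numbers are nonnegative, and nonincreasing for $a\ge1$. A gap of $k$ cells earns $H_i((k-1)\sigma)$ in total. By (3), the pages of $K$ earn at least $TF_K$ per period.

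**Step 3: cut into blocks.** Put $G=C^4$ and $L=C^7$. If $v\in K$ has $c_v\le B$, then by (2)
$$g_v\le B/x_v\le4C^3\sigma\le G\sigma. \tag{4}$$
From each segment of $L$ consecutive cells, form a *block* consisting of:

- for each page of $K$ in turn, one request to it followed by $G$ blanks;
- the segment itself;
- $G$ more blanks.

All blocks have the same length $\ell\le L+3C^5\le(1+1/Q)L$.

Define a block's earnings by counting, for each page of $K$, the cells from its first request in the block onward. These earnings do not depend on the surrounding blocks, and we claim they are at least the segment's earnings in the spread sequence.

To see this, suppose $b$ cells of the segment precede its first request to $i$, with $b=L$ if there is none. In the spread sequence these cells have consecutive positive ages, so they earn at most $e_i(1)+\dots+e_i(b)$. In the block, the $b$ cells after the added request to $i$ earn exactly this sum. The rest of the segment has the same ages in both.

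Now choose the segment's starting cell uniformly within a period, and put $\lambda=L\sigma T/T'$. The block's expected earnings are at least $\lambda F_K$. Its expected number of requests under $v\in K$ lies in $[\lambda x_v,\lambda x_v+C]$. By (2), $\lambda x_v\ge C^5/8\ge C^4$.

**Step 4: select a few blocks.** The expectations above form a vector in $\mathbb R^{|K|+1}$. By Carathéodory's theorem, it is a convex combination of the vectors of at most $C^2$ blocks, with weights $\pi_s$. Put
$$\theta=1-3/Q,\qquad y=\theta M\sigma/(Q\lambda),$$
and concatenate $\lceil y\pi_s\rceil$ copies of block $s$, for every $s$. The total length is at most
$$y\ell+C^2\ell\le\theta(1+1/Q)^2\frac MQ+2C^9\le\Big(1-\frac1Q\Big)\frac MQ+\frac M{Q^2}=\frac MQ .$$
Pad it with blanks to a word of exactly $M/Q$ cells.

This word earns at least $y\lambda F_K$. Its number $N_v$ of requests under $v$ satisfies
$$y\lambda x_v\le N_v\le y\lambda x_v+yC+2C^9.$$
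We have $\lambda x_v\ge C^4$ and, by (2), $y\lambda x_v=\theta M\sigma x_v/Q\ge C^{13}/8$. So $N_v$ exceeds $y\lambda x_v$ by a relative amount of at most $C^{-3}+16C^{-4}\le1/(2Q)$.

Repeat the word $Q$ times. Let $A_v$ be the set of cells holding requests under $v$ in the first $Q-d(v)$ repetitions. Then
$$1\le\frac{z_v}{\theta Mx_v\,(1-d(v)/Q)}\le1+\frac1{2Q},\qquad\text{and hence}\quad z_v\le(1-1/Q)Mx_v. \tag{5}$$

**Step 5: verify the plan.** Carry out Steps 2–4 in every cluster.

*(P1).* If $c_v>M^4$, then $|A_v|/c_v\le1/Q$, and (5) gives (S1). If $c_v\le B$, consider $c_v+1$ successive cells of $A_v+M\mathbb Z$. Either they lie in one copy of a segment, where (3) and the benchmark's feasibility apply, or $G$ blanks lie between the first and the last, where (4) applies. In both cases (S2) holds.

*(P2).* Children in the same cluster are aligned and have disjoint sets. A kept child $u$ in another cluster has $z_u\le Mx_u<x_v/M^3\le1/(M^3\sigma_v)$, so it is slow.

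*(P3).* The children's rates sum to at most $x_v$, and their depth is $d(v)+1$. By (5), their loads sum to at most $(1+\frac1{2Q})(1-\frac1Q)z_v\le(1-2\alpha)z_v$.

Finally, every page of $K$ keeps its requests in the first $Q-D$ repetitions. These pages therefore have total worth at least $(Q-D)y\lambda F_K/(M\sigma)=\theta(1-D/Q)F_K$. Summing over clusters, the plan's worth is at least
$$\Big(1-\frac1Q\Big)\Big(1-\frac{2D}Q\Big)\Big(1-\frac3Q\Big)\Big(1-\frac DQ\Big)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad∎$$

*Proof of Lemma 3.5.* At each node, consider only the $O(\log(nM))$ scales allowed by boundedness. Working upward, we compute a number $V_v(\sigma,A)$ for each pattern. It will be the worth of an $\alpha$-plan on $v$'s subtree with that pattern at $v$, and at least the worth of every bounded $2\alpha$-plan of this kind. For a page it is the pattern's worth. For an unsafe pattern it is $-\infty$.

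**The recurrence.** Let $v$ be internal. Pad its children with dummies, which have no patterns, until their number is a power of two $\kappa=2^J$. Place them at the leaves of a complete binary tree, so that a *group* at level $p$ consists of $2^p$ children. Let $\sigma^-$ and $\sigma^+$ be the extreme scales allowed at $v$, and set
$$z^-=\alpha/(4\kappa\sigma^+),\qquad z^+=M/\sigma^-.$$
Let $\delta_p$ be the largest power of two not exceeding $\alpha/(8(p+1)^2)$. Define the grid
$$Z_p=\{(1+a\delta_p)2^b: a,b\in\mathbb Z,\ 0\le a<1/\delta_p\}\cap[z^-,z^+].$$
Rounding a number in $[z^-,z^+]$ up to $Z_p$ multiplies it by at most $1+\delta_p$. Moreover, $\prod_p(1+\delta_p)\le e^{\alpha/4}\le1+\alpha/2$.

For a group $I$ at level $p$, a possibly empty set $A$, and $z\in Z_p$, define $U_I(\sigma,A,z)$ as follows.

- For a single child $u$, take the maximum of $0$ and of $V_u$ over patterns of load at most $z$ that are aligned with $(\sigma,A)$ or slow for $\sigma$.
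- For a group with halves $I'$ and $I''$, take the maximum of $U_{I'}(\sigma,A',z')+U_{I''}(\sigma,A\setminus A',z'')$ over $A'\subseteq A$ and $z',z''\in Z_{p-1}$ with $z'+z''\le z$.

An empty maximum is $-\infty$. For a safe pattern, let $V_v(\sigma,A)$ be the largest entry $U_I(\sigma,A,z)$ of the top group with $z\le(1-\alpha)|A|/\sigma$. By construction, each finite value is the worth of an $\alpha$-plan.

Conversely, consider a bounded $2\alpha$-plan with load $z_v$ at $v$. Raise each child's load to at least $z^-$, including children that are not kept, and round it up to $Z_0$. Then add the loads along the binary tree, rounding up at each level. Since $\kappa z^-\le\alpha z_v/4$, the final load is at most
$$(1+\alpha/2)(1-2\alpha+\alpha/4)z_v\le(1-\alpha)z_v\le z^+ .$$
The recurrence thus considers this choice of patterns for the children. By induction, $V_v$ is at least the plan's worth. We return the best plan at the root, recovered from stored maximizers.

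**Running time.** Entries with $z\sigma>M$ are never needed. Entries with $z\sigma\le M^{-3}$ depend only on $I$ and $z$. For a single child this is because every pattern of load at most $z$ is then slow, and for larger groups it follows by induction. So each pair $(I,z)$ requires only $O(2^M\log M)$ entries. Also $|Z_p|=O(\delta_p^{-1}\log(nM))$.

An entry at level 0 costs $2^{O(M)}$. Indeed, to maximize $V_u$ over loads at most $w$, observe that all patterns of scale at least $M/w$ qualify and none of scale below $1/w$ does. Precomputed suffix maxima leave $O(\log M)$ scales to inspect.

At level $p\ge1$, entries are nondecreasing in $z$, so only coordinatewise maximal pairs $(z',z'')$ matter. In such a pair the larger number is at least $z/4$, since otherwise it could be doubled. It therefore has $O(1/\delta_p)$ possible values, and each determines the other number. An entry thus costs $O(2^M\delta_p^{-2})$.

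Since $1/\alpha\le M$, the total cost at $v$ is
$$2^{O(M)}\log n\sum_{p}\frac{\kappa}{2^p}(p+1)^6=2^{O(M)}\kappa\log n .$$
The numbers $\kappa$ sum to at most $2Dn$ over all internal nodes, and $D\le M$. ∎

*Proof of Lemma 3.6.* Working downward, we give each kept node $v$ a realization $Y_v$ of its pattern, so that its kept children receive disjoint subsets of $Y_v$. We then crawl each kept page $i$ at the nonnegative times in $Y_i$. The requests under $v$ occur at distinct points of $Y_v$, so (P1) implies feasibility.

The root takes any realization. Suppose $Y_v$ is given, and write $\sigma=\sigma_v$. Each aligned child $u$ inherits $v$'s shift and the points $t(a)$ for $a\in A_u$. Let $z_{\rm al}$ and $z_{\rm sl}$ be the total loads of the aligned and slow children. What remains of $Y_v$ is a disjoint union of arithmetic progressions of period $M\sigma$. By (P3), its rate is
$$(z_v-z_{\rm al})/M\ge(z_{\rm sl}+\alpha z_v)/M. \tag{6}$$

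**Balance the slow children.** A slow child has scale $\tau\ge M^3\sigma$. Consider all slow children of one scale $\tau$, and let $N_\tau=\sum_u|A_u|$. For a shift $s$, let $w_{u,s}\in\mathbb R^M$ be the indicator vector of $A_u+s \pmod M$, minus the constant $|A_u|/M$.

These vectors average to zero over $s$, and $\|w_{u,s}\|_2^2\le|A_u|$. We can therefore choose the shifts $s_u$ one at a time so that each new vector has a nonpositive inner product with the sum of the earlier ones. The final sum has squared norm at most $N_\tau$. Consequently, the largest number $b_\tau$ of shifted sets containing a common residue satisfies
$$b_\tau\le\frac{N_\tau}M+\sqrt{N_\tau}\le\Big(1+\frac\alpha2\Big)\frac{N_\tau}M+\frac M{2\alpha}.$$
Sum over the scales that occur, which are distinct powers of two. Using $M\ge2/\alpha^2$ and $z_v\ge1/\sigma$, we get
$$\sum_\tau\frac{b_\tau}\tau\le\Big(1+\frac\alpha2\Big)\frac{z_{\rm sl}}M+\frac1{\alpha M^2\sigma}\le\frac{z_{\rm sl}+\alpha z_v}M. \tag{7}$$

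**Allocate progressions.** We reserve $b_\tau$ disjoint progressions of period $\tau$ in the remainder of $Y_v$, in increasing order of $\tau$. By (6) and (7), a free progression exists as long as any demand is unmet, and its period divides the current $\tau$. Split it into progressions of period $\tau$, reserve one, and leave the rest free. The rest can be stored as one record (first offset, step, count, period), so a reservation takes constant time.

A reserved progression has exactly one point in each cell of scale $\tau$. For each residue modulo $M$, at most $b_\tau$ pairs $(u,a)$ with $a\in A_u$ have $a+s_u$ in that residue. Assign these pairs to distinct reserved progressions, and let $t_u(a)$ be the assigned progression's point in cell $a+s_u$.

The set $t_u(a)+M\tau\mathbb Z$ lies in that progression. Any two such sets use different progressions or different residues, so they are disjoint. This gives the required realizations. Apart from sorting by scale, the work is $M^{O(1)}$ per child. ∎

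### 3.4 A Heuristic and Its Guarantee

A much simpler rule gives a constant factor at every depth. It is a continuous-time form of golden-ratio scheduling [3, 11]. Call a vector $\vec x\ge0$ *admissible* if $\sum_{i\in S_v}x_i\le R_v$ for all $v$, and put $\Phi(\vec x)=\sum_{i:x_i>0}x_iH_i(1/x_i)$.

**Proposition 3.8.** *For a tree of any depth, OPT is at most the maximum of $\Phi$ over admissible vectors. Every admissible $\vec x$ yields a random schedule that is always feasible and has expected value at least $\Phi(\vec x)/\sqrt5$.*

*Proof.* By Jensen's inequality, a periodic schedule with rates $\vec x$ has value at most $\Phi(\vec x)$. Lemma 3.7 then gives the first claim.

For the second, lay out consecutive half-open intervals of lengths $x_i$ on a line, in the left-to-right order of the leaves. Take a uniformly random translate of the lattice
$$\Big\{\Big(a+b\tfrac{1+\sqrt5}2,\ a+b\tfrac{1-\sqrt5}2\Big):a,b\in\mathbb Z\Big\},$$
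which has determinant $\sqrt5$. Request page $i$ at time $t\ge0$ whenever some point $(t,y)$ has $y$ in $i$'s interval.

Distinct points satisfy $|t-t'|\,|y-y'|\ge1$, because $a^2+ab-b^2$ is a nonzero integer for $(a,b)\neq(0,0)$. Requests under $v$ are therefore at least $1/R_v$ apart, which implies $v$'s constraint for every burst size. Requests to $i$ are at least $1/x_i$ apart and have expected rate $x_i/\sqrt5$. Each contributes at least $H_i(1/x_i)$, and Fatou's lemma completes the proof. ∎

### 3.5 Implementation Considerations

The output of Algorithm 1 needs no further derandomization or throttling. A priority queue over the pages executes it in time $O(\log n)$ per request.

The model also covers a host with $c$ interchangeable IP addresses of its own, each requiring a timeout $g$. Such a host is equivalent to a constraint with burst size $c$ and window $g$. The constraint is necessary by the pigeonhole principle, and sufficient when the addresses are used in rotation.

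## 4 RELATED WORK

The freshness objective goes back to Cho and Garcia-Molina [7]. Azar et al. [2] optimize it under a single bandwidth constraint and derandomize the resulting rates. Wolf et al. [19] also compute crawl frequencies first and request times afterwards. Eckstein et al. [8] treat a quota and a timeout for a single source. The closest work is that of Kolobov et al. [16], whose average-rate problem belongs to the resource allocation problems studied in [9, 18].

In periodic scheduling, approximation schemes are known for data broadcast [13], recharging bandits [14], and pinwheel scheduling [15]. The scheme of Kleinberg and Immorlica [14] handles concave gap rewards such as $H_i$ with one request per time slot. In our terms, it has a constraint at the root and none on hosts. Blocking bandits [4] add a delay for each individual arm, with constant rewards. Mendoza-Cadena et al. [17] study laminar restrictions on which items may be served simultaneously, under a min-max objective.

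Several of our tools come from this literature. Discarding an intermediate band of scales and enumerating short schedules for the frequent items follows [13, 14]. Packing progressions whose periods divide one another goes back to Holte et al. [10]. Greedy vector balancing is standard, and merging rounded tables along a binary tree is familiar from knapsack approximation [6]. What we add is the notion of a plan and the proof that plans are nearly optimal. This lets many interacting hard constraints, each on its own time scale, be optimized through local conditions on a tree.

## 5 ANALYTICAL EVALUATION

We report no experiments. We instead compare our guarantee with the Poisson optimum and examine how far it can be improved.

### 5.1 Comparison with the Poisson Optimum

**Corollary 5.1.** *Take any instance of Problem 1. Make each finite host budget $R_h$ hard, with any finite burst size, and keep the crawler's budget as an average. In time $O_\varepsilon(n\log n)$ one can compute a possibly randomized policy that is always feasible and whose value is almost surely at least $(1-\varepsilon)\mathrm{OPT}$ and strictly greater than $F_{\rm Pois}$.*

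*Proof.* Solve Problem 1 as in Section 2.3, obtaining $\vec\rho$, and put $y_h=\sum_{i\in S_h}\rho_i$. For each host with $y_h>0$, issue one request at every multiple of $1/y_h$, choosing page $i$ independently with probability $\rho_i/y_h$. This obeys every constraint.

If $\rho_i>0$, the gaps $\tau$ of page $i$ are independent geometric multiples of $1/y_h$. They satisfy
$$\mathbb E\,e^{-\Delta_i\tau}=\frac{\rho_i}{\rho_i+\Delta_i'},\qquad\text{where }\Delta_i'=y_h(e^{\Delta_i/y_h}-1)>\Delta_i .$$
By the law of large numbers, the page's value is
$$\rho_i\,\mathbb E H_i(\tau)=\frac{\mu_i\rho_i}{\Delta_i}\cdot\frac{\Delta_i'}{\rho_i+\Delta_i'}>\frac{\mu_i\rho_i}{\rho_i+\Delta_i}.$$
Return the better of this policy and the schedule from Theorem 3.3 with $D=2$. ∎

The gain can be substantial. For identical pages on one host with $R_h=R$ and $\Delta_i=2R/n$, the best Poisson policy keeps a page fresh a third of the time. Round robin obeys the timeout $1/R$ and achieves $(1-e^{-2})/2$, which is over 29% more.

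### 5.2 Limits of Approximation

The next reduction encodes a graph by products of primes, as is usual for scheduling with exact periods [3, 15].

**Proposition 5.2.** *Unless P = NP, OPT cannot be estimated within a factor $1-\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, even when $D=2$ and all burst sizes are 1.*

*Proof.* Deciding whether the vertices of a cubic graph can be partitioned into at most $k$ cliques is NP-complete [5]. Given such a graph on $n\ge k$ vertices, assign distinct primes $p_e=O(n\log n)$ to its edges, and put $a_i=k\prod_{e\ni i}p_e$. Then $a=\max_ia_i$ is polynomial in $n$, and $\gcd(a_i,a_{i'})=k$ for distinct nonadjacent vertices.

Each vertex $i$ becomes a page with $\mu_i=1$ and $\Delta_i=1/a_i$, alone on a host with timeout $a_i$. The crawler has timeout 1.

Suppose a partition $\chi:W\to\{0,\dots,k-1\}$ into cliques exists. By the Chinese remainder theorem, choose integers $b_i$ that differ modulo $p_e$ at the two ends of each edge $e$. The progressions $\chi(i)+kb_i+a_i\mathbb Z$ are disjoint sets of integers. They form a feasible schedule of value $n(1-1/\mathrm e)$.

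Conversely, consider a feasible periodic schedule that requests every page. Call page $i$ *overdue* when its age exceeds $a_i$, and let $o_i$ be the fraction of time it is overdue. All its gaps $\tau$ are at least $a_i$, and $H_i(\tau)\le a_i(1-1/\mathrm e)+(\tau-a_i)/\mathrm e$. The schedule's value is thus at most
$$n(1-1/\mathrm e)-(1-2/\mathrm e)\sum_io_i .$$

Put $\eta=1/(2n)$ and $\Lambda=a^2+3$, and suppose $\sum_io_i<\eta/\Lambda$. Some interval of length $\Lambda$, say $[0,\Lambda]$, then has total overdue time below $\eta$. In it, page $i$ is first requested at a time $s_i<a_i+\eta$. It is also requested in $[s_i+la_i,\,s_i+la_i+\eta)$ for every $l\ge0$ such that this interval ends by time $\Lambda$.

Suppose distinct nonadjacent vertices satisfy $s_i-s_{i'}=kq+\xi$ with $q$ an integer and $|\xi|\le1-\eta$. By symmetry assume $q\ge0$. Since $\gcd(a_i,a_{i'})=k$, there are integers $0\le l<a_{i'}$ and $l'\ge0$ with $l'a_{i'}=la_i+kq$. The two corresponding request intervals end before $\Lambda$, and their requests are less than 1 apart. This violates the crawler's timeout.

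Now choose $\vartheta$ so that every $s_i+\vartheta$ has fractional part at least $\eta$, which is possible because $n\eta<1$. By the previous paragraph, the classes of $\lfloor s_i+\vartheta\rfloor \bmod k$ are cliques.

So if no partition exists, Lemma 3.7 gives $\mathrm{OPT}\le n(1-1/\mathrm e)-(1-2/\mathrm e)\eta/\Lambda$. The gap between the two cases is inverse polynomial. ∎

**Proposition 5.3.** *If constrained sets may cross, then for some $\varepsilon>0$ it is NP-hard to estimate OPT within a factor $1-\varepsilon$, even when each page is subject to only three timeouts.*

*Proof.* The size $\nu$ of a maximum three-dimensional matching is NP-hard to estimate within some constant factor [1, 12]. Make each triple a page with $\mu_i=\Delta_i=\Delta$. For each element, impose timeout 1 on the triples containing it.

The requests in any half-open unit interval form a matching, and each contributes at most 1. Hence $\mathrm{OPT}\le\nu$. Requesting a maximum matching at every integer time gives $\mathrm{OPT}\ge(1-\mathrm e^{-\Delta})\nu$. Take $\Delta$ to be a sufficiently large constant. ∎

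## 6 CONCLUSION

For hierarchies of bounded depth, PoliteDyadicCrawl enforces timeouts and quotas exactly and comes within $1-\varepsilon$ of the freshest feasible schedule, in time $O(n\log n)$ for fixed $\varepsilon$. The underlying fact is that a nearly optimal schedule can be described by one short pattern per node, with each child either aligned with its parent or much slower.

Two questions remain open. One is whether the triply exponential constant can be reduced enough for practical use. The other is whether an approximation scheme exists at unbounded depth, where we have only the factor $\sqrt5$ of Proposition 3.8.

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 3.

[2] Y. Azar, E. Horvitz, E. Lubetzky, Y. Peres, and D. Shahaf. 2018. Tractable near-optimal policies for crawling. *PNAS* 115, 32.

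[3] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber. 2002. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research* 27, 3.

[4] S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. 2019. Blocking bandits. In *NeurIPS*.

[5] M. R. Cerioli, L. Faria, T. O. Ferreira, C. A. J. Martinhon, F. Protti, and B. Reed. 2008. Partition into cliques for cubic graphs: Planar case, complexity and approximation. *Discrete Applied Mathematics* 156, 12.

[6] T. M. Chan. 2018. Approximation schemes for 0-1 knapsack. In *SOSA*.

[7] J. Cho and H. Garcia-Molina. 2003. Effective page refresh policies for web crawlers. *ACM Transactions on Database Systems* 28, 4.

[8] J. Eckstein, A. Gal, and S. Reiner. 2008. Monitoring an information source under a politeness constraint. *INFORMS Journal on Computing* 20, 1.

[9] D. S. Hochbaum and S.-P. Hong. 1995. About strongly polynomial time algorithms for quadratic optimization over submodular constraints. *Mathematical Programming* 69, 269–309.

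[10] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. 1989. The pinwheel: A real-time scheduling problem. In *HICSS*.

[11] A. Itai and Z. Rosberg. 1984. A golden ratio control policy for a multiple-access channel. *IEEE Transactions on Automatic Control* 29, 8.

[12] V. Kann. 1991. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters* 37, 1.

[13] C. Kenyon, N. Schabanel, and N. Young. 2000. Polynomial-time approximation scheme for data broadcast. In *STOC*.

[14] R. Kleinberg and N. Immorlica. 2018. Recharging bandits. In *FOCS*.

[15] R. Kleinberg and A. Mishra. 2026. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

[16] A. Kolobov, Y. Peres, E. Lubetzky, and E. Horvitz. 2019. Optimal freshness crawl under politeness constraints. In *SIGIR*.

[17] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. 2026. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826.

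[18] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink. 2022. On a reduction for a class of resource allocation problems. *INFORMS Journal on Computing* 34, 3. arXiv:2008.11829.

[19] J. L. Wolf, M. S. Squillante, P. S. Yu, J. Sethuraman, and L. Ozsen. 2002. Optimal crawling strategies for web search engines. In *WWW*.
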